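# MINIMAX RATES AND EFFICIENT ESTIMATION OF THE MIXING PROPORTION IN BINOMIAL REGRESSION WITH A DEGENERATE COMPONENT

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study a mixture of a point mass at zero and a binomial distribution with a fixed number $N\ge2$ of trials. The mixing proportion is constant. The success probability is a Hölder function, of order $0<s\le1$, of a $d$-dimensional predictor. Both are bounded away from 0 and 1. For an independent random design with a bounded density, we prove that the minimax rate for the proportion is $\max\{n^{-1/2},n^{-(N+m)s/(2ms+d)}\}$, where $m$ is the largest even integer not exceeding $N$. Root $n$ estimation is therefore possible exactly when $s\ge d/(2N)$. Above this threshold we find the optimal asymptotic variance at interior parameter values, except at finitely many values of $s$. It is an explicit step function of $s$. The estimators are in closed form, and their upper bounds hold for every design distribution. For a smooth, nonconstant success probability and a positive design density, the new variance is strictly smaller than that of the one-step backfitting estimator of Cao and Yao (2012).

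*Key words and phrases:* cumulant matching, minimax rate, projected score, semiparametric efficiency, zero inflation

## 1 Introduction

Bounded counts often contain more zeros than a binomial law can explain. Examples include the number of wet days in a week and the number of visits on which a species is detected at a site (Hall 2000; MacKenzie et al. 2002). For such data, Cao and Yao (2012) considered the model

$$P(X=x\mid T=t)=f(x;\pi,p(t)),\qquad f(x;\pi,z)=\pi B_0(x)+(1-\pi)B_z(x).\tag{1}$$

Here $B_z$ is the binomial mass function with $N\ge2$ trials and success probability $z$, so $B_0$ is the point mass at zero. The constant $\pi$ and the function $p$ are unknown.

Their Theorem 3.3 states that a one-step backfitting estimator of $\pi$ is root $n$ consistent and asymptotically normal. It requires a scalar predictor, two continuous derivatives of both $p$ and the design density, and an undersmoothed bandwidth. Similar procedures have been developed for other mixtures of regressions; see Huang and Yao (2012) and the survey of Xiang, Yao, and Yang (2019).

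Some restriction on $p$ is needed, because an arbitrary heterogeneity in the success probability destroys identifiability (Link 2003). To our knowledge, it has not been determined how much smoothness is needed, what rate is possible with less, or what the smallest asymptotic variance is.

We address these questions for $T\in[0,1]^d$ and $p$ Hölder of order $0<s\le1$, with $\pi$ and $p$ bounded away from 0 and 1. Put

$$\alpha=s/d,\qquad m=2\lfloor N/2\rfloor,\qquad r_n=\max\big\{n^{-1/2},\,n^{-(N+m)\alpha/(2m\alpha+1)}\big\}.\tag{2}$$

The upper bounds below hold for independent predictors with any common distribution. The lower bounds hold for each distribution with a bounded density, even when it is known.

1. The minimax rate for $\pi$ is $r_n$, with no logarithmic gap. It is $n^{-1/2}$ exactly when $\alpha\ge1/(2N)$. Below this threshold its form depends on the parity of $N$.
2. For $1\le k\le N-1$ and $\alpha>1/(2k+2)$, we construct an asymptotically normal estimator with an explicit variance $V_k$. At interior parameter values it is locally asymptotically minimax if $k=1$ or $\alpha<1/(2k)$.
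3. The variance in Cao and Yao's theorem exceeds $V_1$ unless $p(T)$ is almost surely constant. Our estimator attains $V_1$ as soon as $\alpha>1/4$.

The closest minimax results concern a constant error variance in nonparametric regression. Robins et al. (2008) used unusually close pairs of design points to obtain the rate $n^{-4s/(4s+d)}$ for small $s$. Shen et al. (2020) proved lower bounds, and Aronow and Lopatto (2026) showed that $\max\{n^{-1/2},n^{-4s/(4s+d)}\}$ is the exact rate for $s\le1$. This agrees with (2) when $N=2$. For $s>1$, Aronow and Lopatto (2026) and Dobriban et al. (2026) combine a close pair with more distant points. Our estimator for odd $N$ also uses two distances.

From this literature we take two devices for lower bounds. One is the use of bounded variables with Gaussian moments (Wang et al. 2008). The other is the comparison of mixtures over clusters of design points, with bumps whose squares sum to one (see Aronow and Lopatto 2026). Our main new device is a prior that telescopes over about $\log n$ pairs of scales. It gives the exact rate for every odd $N$.

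Our efficient estimators use the projected score of Small and McLeish (1989) and Waterman and Lindsay (1996). It is orthogonal to order $k$ in the sense of Mackey, Syrgkanis, and Zadik (2018). Bonhomme, Jochmans, and Weidner (2024) give a general theory in which the nuisance estimate must converge faster than $n^{-1/(2k+2)}$. With the usual rate $n^{-\alpha/(2\alpha+1)}$, this asks for $\alpha>1/(2k)$. We reach $\alpha>1/(2k+2)$ by multiplying independent undersmoothed estimates, an idea related to the double cross-fitting of Newey and Robins (2018). The range gained is the one in which the order $k$ score turns out to be optimal.

Section 2 defines the estimators, and Section 3 states their properties and the lower bounds. Section 4 discusses the tuning constants. Section 5 specializes the results to weekly counts. All proofs are in the appendix.

## 2 Methods

We observe $(T_i,X_i)$, $i=1,\dots,n$, from (1). Write $\rho=1-\pi$. We assume that $\pi$ and $p$ take values in $[\eta,1-\eta]$ for a known $\eta>0$. The symbol $[y]$ denotes the point of this interval nearest to $y$, and $[y/0]=1/2$.

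Both estimators begin by ordering the sample. Let $\Gamma$ map $[0,1]$ onto $[0,1]^d$ with $|\Gamma(u)-\Gamma(u')|\le C|u-u'|^{1/d}$. Peano curves have this property (Milne 1980), and for $d=1$ we take the identity. Put $u_i=\min\Gamma^{-1}(T_i)$ and relabel so that $u_1\le\dots\le u_n$, breaking ties by the original labels. With $p_i=p(T_i)$,

$$|p_i-p_j|\le C|u_i-u_j|^\alpha.\tag{3}$$

We also use the statistics $U_j(x)=\binom xj/\binom Nj$. They satisfy

$$E\{U_j(X_i)\mid T_i\}=\rho p_i^j,\qquad 1\le j\le N.\tag{4}$$

### 2.1 A ratio estimator from neighboring observations

Define polynomials

$$\begin{aligned}
F&=(z_1-z_2)^N, & F_0&=z_1^N+z_2^N &&(N\text{ even}),\\
F&=(z_2-z_1)^{N-1}(z_3-z_1)z_2z_3, & F_0&=z_2^Nz_3^2 &&(N\text{ odd}),
\end{aligned}$$

and let $F_1=F_0-F$. Let $q=2$ for even $N$ and $q=3$ for odd $N$. Each monomial of $F_1$ contains all $q$ variables, and each monomial of $F_0$ contains exactly $q-1$ of them. No exponent exceeds $N$.

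Divide the ordered sample into $n'=\lfloor n/3\rfloor$ consecutive triples. For triple $j$, form $\hat F_{0j}$ and $\hat F_{1j}$ by replacing each factor $z_l^r$, $r\ge1$, with $U_r(X_{3j-3+l})$. By (4), given the design,

$$E\hat F_{0j}=\rho^{q-1}F_0,\qquad E(\hat F_{1j}-\rho\hat F_{0j})=-\rho^qF,\tag{5}$$

where the polynomials are evaluated at $z_l=p_{3j-3+l}$.

Fix an integer $R\ge1$, and retain triple $j$ if

$$u_{3j}-u_{3j-2}\le 2/n',\qquad u_{3j-1}-u_{3j-2}\le 2/(n'R).$$

Summing over the retained triples, set

$$\hat\pi=1-\Big[\sum_j\hat F_{1j}\Big/\sum_j\hat F_{0j}\Big].\tag{6}$$

### 2.2 A one-step estimator of order $k$

For $0\le k\le N-1$, let

$$\Lambda_k(z)=\sum_{j=k+1}^N\binom Nj\Big(\frac z{1-z}\Big)^j,\qquad v_k(\pi,z)=(1-\pi)\Big\{\pi+\frac1{\Lambda_k(z)}\Big\},$$

$$V_k=\big[E\{1/v_k(\pi,p(T))\}\big]^{-1}.\tag{7}$$

For a polynomial $g(y)=\sum_{j=0}^Ng_jy^j$, put $\mathcal U_\pi g(x)=g_0+(1-\pi)^{-1}\sum_{j\ge1}g_jU_j(x)$. By (4),

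$$\sum_x f(x;\pi,y)\,\mathcal U_{\pi'}g(x)=g(0)+\frac{1-\pi}{1-\pi'}\{g(y)-g(0)\}.\tag{8}$$

Define $S_k(x;\pi,z)=\mathcal U_\pi g_z(x)$, where

$$g_z(y)=\frac1{1+\pi\Lambda_k(z)}\sum_{j=k+1}^N\binom Nj\Big(\frac{z-y}{1-z}\Big)^j.$$

The next lemma identifies $S_k$ as the projected score of order $k$.

**Lemma 2.1.** *Let $\pi,z\in(0,1)$ and $\beta_j^*=-(-z)^j/[\rho\{1+\pi\Lambda_k(z)\}]$. Then*

$$fS_k=\partial_\pi f+\sum_{j=1}^k\beta_j^*\frac{\partial_z^jf}{j!},\qquad \sum_xS_k\,\partial_z^jf=0\quad(0\le j\le k),\qquad \sum_xS_k^2f=\frac1{v_k}.$$

Now let $k\ge1$ and $b=\lceil\log n\rceil$. For $i>(k+2)b$, divide the $(k+2)b$ observations preceding $i$ into blocks $0,\dots,k+1$ of length $b$. From block 0 compute $\tilde p_i=[\sum U_2(X_l)/\sum U_1(X_l)]$. From block $j\ge1$, with mean response $\bar X_{ij}$, compute $\hat p_{ij}(\pi)=\bar X_{ij}/\{N(1-\pi)\}$. Put

$$g_i(y;\pi)=\frac{\prod_{j=1}^{k+1}\{\hat p_{ij}(\pi)-y\}}{1+\pi\Lambda_k(\tilde p_i)}\sum_{j=k+1}^N\binom Nj\frac{(\tilde p_i-y)^{j-k-1}}{(1-\tilde p_i)^j},$$

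and let $\psi_i(\pi)=\mathcal U_\pi\{g_i(\cdot;\pi)\}(X_i)$. Thus each of the $k+1$ vanishing factors of $g_z$ is estimated from its own block.

With $\hat\pi$ computed for $R=1$, and sums over $i>(k+2)b$, define

$$\hat V_k=\Big\{\frac1n\sum_i\frac1{v_k(\hat\pi,\tilde p_i)}\Big\}^{-1},\qquad \hat\pi_k=\hat\pi+\frac{\hat V_k}{n}\sum_i\psi_i(\hat\pi).\tag{9}$$

## 3 Statistical Theory

Conditions A–C are listed in the appendix. Condition A defines the Hölder parameter set $\Theta$, with $0<s\le1$. Condition B asks for an independent sample with an arbitrary design distribution $G$. Condition C asks that $G$ have a bounded density. We write $[g]_s=\sup_{t\ne t'}|g(t)-g(t')|/|t-t'|^s$.

### 3.1 The optimal convergence rate

**Theorem 3.1.**

*(a) Under Conditions A and B, the estimator (6) with $R=\lceil n^{(1-2N\alpha)/(2m\alpha+1)}\rceil$ satisfies*

$$\sup_G\sup_\Theta E(\hat\pi-\pi)^2\le Cr_n^2.$$

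*(b) Under Conditions A–C, there is $c>0$ such that, for all large $n$ and every estimator $\breve\pi$,*

$$\sup_\Theta P(|\breve\pi-\pi|\ge cr_n)\ge1/4.$$

*(c) Under Condition A with $d=1$, the fixed design $T_i=i/n$, and independent responses, the minimax root mean squared error is of order $\max(n^{-1/2},n^{-Ns})$.*

For $s<d/(2N)$, the random design rate is

$$n^{-2Ns/(2Ns+d)}\quad(N\text{ even}),\qquad n^{-(2N-1)s/\{2(N-1)s+d\}}\quad(N\text{ odd}).$$

When $d=1$, both are faster than the rate for equally spaced points.

### 3.2 The optimal asymptotic variance

**Theorem 3.2.** *Assume Conditions A and B. Let $1\le k\le N-1$ and $\alpha>1/(2k+2)$. Then, uniformly over $\Theta$ and $G$,*

$$\sqrt n(\hat\pi_k-\pi)=\frac{V_k}{\sqrt n}\sum_{i=1}^nS_k(X_i;\pi,p(T_i))+o_p(1),\qquad \hat V_k=V_k+o_p(1),$$

*and $(n/\hat V_k)^{1/2}(\hat\pi_k-\pi)\xrightarrow{D}N(0,1)$.*

Call $(\pi_0,p_0)$ *interior* if $\pi_0$ and all values of $p_0$ lie in $(\eta,1-\eta)$ and $[p_0]_s<L$, where $L$ is the Hölder constant in Condition A. Let $\Theta_\delta$ consist of the $(\pi,p)\in\Theta$ with

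$$|\pi-\pi_0|+\sup|p-p_0|+[p-p_0]_s\le\delta.$$

**Theorem 3.3.** *Assume Conditions A–C, and let $(\pi_0,p_0)$ be interior. Suppose that $k=1$, or that $2\le k\le N-1$ and $\alpha<1/(2k)$. Let $\ell(y)$ be a bounded, continuous, nonnegative and nondecreasing function of $|y|$. Then, for every $\delta>0$ and every sequence of estimators $\breve\pi$,*

$$\liminf_{n\to\infty}\sup_{\Theta_\delta}E\,\ell\{\sqrt n(\breve\pi-\pi)\}\ge E\,\ell(V_k^{1/2}Z),$$

*where $Z\sim N(0,1)$ and $V_k$ is evaluated at $(\pi_0,p_0)$.*

Since $V_k$ is continuous in $(\pi,p)$, Theorem 3.2 shows that this bound is attained as $\delta\to0$ whenever both theorems apply. The optimal variance is therefore

$$V_1\ \text{ if }\ \alpha>\frac14,\qquad V_k\ \text{ if }\ \frac1{2k+2}<\alpha<\frac1{2k}\quad(2\le k\le N-1).$$

At $\alpha=1/4,1/6,\dots,1/(2N)$ the rate is $n^{-1/2}$, but we do not determine the optimal constant.

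**Corollary 3.4.** *Under Conditions A and B, $V_1<V_2<\dots<V_{N-1}$. The variance in Theorem 3.3 of Cao and Yao (2012) equals*

$$V_{\rm CY}=\frac{E(v_1/v_0^2)}{\{E(1/v_0)\}^2},\qquad v_j=v_j(\pi,p(T)).$$

*It satisfies $V_{\rm CY}\ge V_1$, with equality if and only if $p(T)$ is almost surely constant.*

The number $V_1$ is the classical semiparametric information bound. Under Conditions A–C with $N\ge3$ and $\alpha<1/4$, Theorem 3.3 shows that it cannot be attained locally uniformly, even where root $n$ estimation is possible.

## 4 Choice of Tuning Constants

Neither estimator needs a bandwidth. For $\alpha\ge1/(2N)$, Theorem 3.1(a) gives $R=1$, so (6) is root $n$ consistent over this whole range without knowledge of $s$. Below the threshold, $R$ depends on $s$. The block length $b$ never does.

The order $k$ trades variance against smoothness. The choice $k=N-1$ gives valid confidence intervals for all $\alpha>1/(2N)$, while the smallest admissible $k$ gives the shortest ones. We do not study data-driven choices of $k$ or $R$.

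If $p$ is smoother than Lipschitz, the upper bounds apply with $s=1$. They give the root $n$ rate for $d\le2N$ and the variance $V_1$ for $d\le3$. We make no optimality claim for $s>1$ in higher dimensions.

## 5 Application to Weekly Counts

Cao and Yao (2012) analyzed rain days per week, for which $N=7$ and $d=1$. For a random design with a bounded density, our results read as follows.

| Smoothness | Minimax rate | Optimal variance |
|---|---|---|
| $1/4<s\le1$ | $n^{-1/2}$ | $V_1$ |
| $1/(2k+2)<s<1/(2k)$, $k=2,\dots,6$ | $n^{-1/2}$ | $V_k$ |
| $0<s<1/14$ | $n^{-13s/(12s+1)}$ | not applicable |

For equally spaced weeks the threshold is again $1/14$, and the rate below it is $n^{-7s}$.

## Appendix

### Technical Conditions:

A. The numbers $N\ge2$, $d\ge1$, $s\in(0,1]$, $L>0$ and $\eta\in(0,1/2)$ are fixed. The set $\Theta$ consists of all $(\pi,p)$ with $\pi\in[\eta,1-\eta]$, $p:[0,1]^d\to[\eta,1-\eta]$ and $[p]_s\le L$.

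B. The pairs $(T_i,X_i)$ are independent and follow (1), with $T_i$ drawn from a distribution $G$ on $[0,1]^d$.

C. $G$ has a Lebesgue density bounded by a constant $\bar g$.

The letters $c$ and $C$ denote positive constants that do not depend on $n$.

*Proof of Lemma 2.1.*

Let $L_j=\partial_z^jB_z/(j!B_z)$. Expanding the identity

$$\sum_x\frac{B_y(x)B_{y'}(x)}{B_z(x)}=\Big\{1+\frac{(y-z)(y'-z)}{z(1-z)}\Big\}^N$$

in powers of $y'-z$ gives $\sum_xB_yL_j=\binom Nj[(y-z)/\{z(1-z)\}]^j$.

Hence $\Psi=\sum_{j>k}(-z)^jL_j$ has mean $(1+\pi\Lambda_k)g_z(y)$ under $B_y$. In particular, $\Psi(0)=\Lambda_k$. Completeness of the binomial family yields $S_k=(\Psi-\pi\Lambda_k)/\{\rho(1+\pi\Lambda_k)\}$, and so

$$fS_k=\frac{\pi\Lambda_k(B_0-B_z)+B_z\Psi}{1+\pi\Lambda_k}.$$

Taylor's formula gives $B_z\Psi=B_0-B_z-\sum_{j=1}^k(-z)^j\partial_z^jB_z/j!$. This proves the first assertion.

By (8), $\sum_xS_k(x;\pi,z)f(x;\pi,y)=g_z(y)$, which has a zero of order $k+1$ at $y=z$. This proves the second. Finally,

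$$\sum_xS_k^2f=\sum_xS_k\,\partial_\pi f=g_z(0)/\rho=1/v_k.\qquad\square$$

*Proof of Theorem 3.1(a).*

If $\theta\in[\eta,1-\eta]$ and $ED\ge c>0$, then

$$E([A/D]-\theta)^2\le4c^{-2}\{E(A-\theta D)^2+\operatorname{var}D\}.\tag{10}$$

To see this, split according to whether $D\ge c/2$ and use Chebyshev's inequality.

Let $n_R$ be the number of retained triples. By (3), $|F|\le Cn^{-N\alpha}R^{-m\alpha}$ on each of them, and $F_0\ge c$. Given the design, the triples are independent and the statistics are bounded. Thus (5) and (10) give

$$E\{(\hat\pi-\pi)^2\mid\text{design}\}\le C\{(1+n_R)^{-1}+n^{-2N\alpha}R^{-2m\alpha}\}.\tag{11}$$

Represent $u_1,\dots,u_n$ as the images of uniform order statistics under a quantile function, and condition on every third uniform order statistic. Put $u_0=0$. The pairs $(u_{3j-2},u_{3j-1})$ are then independent. Each is an ordered sample of size two from some distribution on $[u_{3j-3},u_{3j}]$.

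At least half of these $n'$ intervals have length at most $2/n'$. Cut such an interval into $R$ equal parts. By the Cauchy–Schwarz inequality, the two points fall in the same part with probability at least $1/R$, and then the triple is retained.

Hence $n_R$ dominates a binomial variable with parameters $\lceil n'/2\rceil$ and $1/R$, so $E(1+n_R)^{-1}\le CR/n$. For the stated $R$,

$$n^{-2N\alpha}R^{-2m\alpha}\le R/n\le2r_n^2.\qquad\square$$

### Lemmas for the lower bounds

Fix an integer $M\ge N$, on which constants may depend. A random field has *range* $\varrho$ if its restrictions to finite sets at mutual distances greater than $\varrho$ are independent. For $g$ on $\mathbb R^d$, put

$$\|g\|_h=\max_{|\mathbf j|\le N(d+2)}h^{|\mathbf j|}\sup|\partial^{\mathbf j}g|.$$

Then $\|gg'\|_h\le C\|g\|_h\|g'\|_h$ and $[g]_s\le Ch^{-s}\|g\|_h$. Also $\|g\|_h\le\|g\|_H$ for $h\le H$.

Fix a smooth $\varphi\ge0$ supported in $(-1,1)^d$ whose translates $\varphi_j=\varphi(\cdot-j)$, $j\in\mathbb Z^d$, satisfy $\sum_j\varphi_j^2=1$.

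For a polynomial $F$, let $\|F\|$ be the sum of the absolute values of its coefficients. Suppose that two random vectors $W,W'$ have coordinates bounded by $a\le1$, and that their joint cumulants up to order $M$ differ by at most $\delta$. Moments are polynomials in cumulants, so

$$|EF(W)-EF(W')|\le C\|F\|(\delta+a^{M+1}),\tag{12}$$

with $C$ independent of the dimension.

**Lemma A.1.** *There are $\gamma>0$ and a finite set $\mathcal X\subset\mathbb R$ with the following property. For $q\le3$, every array of joint cumulants of orders $1,\dots,M$ within $\gamma$ of that of $N(0,I_q)$ belongs to a law on $\mathcal X^q$. This law can be chosen to depend continuously on the array.*

*Proof.* Let $\mathcal X$ be the $M+1$ Gauss–Hermite nodes. The product quadrature weights are positive and reproduce the Gaussian moments indexed by $\{0,\dots,M\}^q$. The map from weights to these moments is a tensor product of Vandermonde matrices, so it is invertible. A small change in the cumulants is therefore achieved by a small change in the weights. $\square$

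We call these laws *pseudo-Gaussian*, and we mention only the cumulants that are changed.

**Lemma A.2.** *There is $\gamma'>0$ with the following property. Let $h,a>0$, and let $D=(D_1,\dots,D_N)$ satisfy $\|D_r\|_h\le\gamma'a^r$. Put $D_r=0$ for $r>N$. There is a field $Y^D$ of range $Ch$ such that:*

*(i) $|Y^D|\le Ca$ and $[Y^D]_s\le Cah^{-s}$. Its law on a set depends, measurably, only on $D$ within distance $Ch$ of that set.*

*(ii) $Y^0(t)$ has the cumulants of $N(0,a^2)$ up to order $M$.*

*(iii) For $r\le M$, the joint cumulants of $Y^D$ and $Y^0$ at $(t_1,\dots,t_r)$ differ by at most $C\sup|D_r|$. The difference is $D_r(t)$ when all $t_i=t$.*

*Proof.* By scaling, take $h=a=1$. Put $\tilde D_r=D_r/\sum_j\varphi_j^r$. Multiply it by a cutoff that equals 1 on $j+[-1,1]^d$ and is supported in $j+(-2,2)^d$. A Fourier expansion gives

$$\tilde D_r(t)=\sum_{\omega\in\mathbb Z^d}(A_{rj\omega}\cos\omega^Tt+A'_{rj\omega}\sin\omega^Tt),\qquad t\in j+[-1,1]^d,$$

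with coefficients bounded by $C\gamma'(1+|\omega|)^{-N(d+2)}$.

Let $\lambda_\omega=c(1+|\omega|)^{-d-2}$, normalized so that $2\sum\lambda_\omega^2=1$. Take independent pseudo-Gaussian vectors $(\xi_{j\omega},\xi'_{j\omega},\xi''_{j\omega})$. For each $r\le N$, increase the joint cumulant of $r-1$ copies of $\xi_{j\omega}$ and one copy of $\xi'_{j\omega}$ by $A_{rj\omega}/(r\lambda_\omega^r)$. Do the same with $\xi''_{j\omega}$ and $A'_{rj\omega}$. Lemma A.1 permits this when $\gamma'$ is small. Set

$$Y^D(t)=\sum_{j,\omega}\varphi_j(t)\lambda_\omega(\xi_{j\omega}+\xi'_{j\omega}\cos\omega^Tt+\xi''_{j\omega}\sin\omega^Tt).$$

This field is bounded and Lipschitz, and (i) and (ii) follow. The difference in (iii) equals

$$\Big\{\sum_j\prod_{i=1}^r\varphi_j(t_i)\Big\}\frac1r\sum_{i=1}^r\tilde D_r(t_i).\qquad\square$$

We next define some kernels. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. For $\mathbf t=(t_1,\dots,t_r)$ with $r\le N$, put

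$$K_h(\mathbf t)=\chi\Big(\frac1h\Big\{\frac{\sum_{i<j}|t_i-t_j|^4}{\sum_{i<j}|t_i-t_j|^2}\Big\}^{1/2}\Big),$$

with $K_h=1$ for constant or empty tuples.

This kernel is smooth and symmetric. It equals 1 when $\operatorname{diam}\mathbf t\le h$ and vanishes when $\operatorname{diam}\mathbf t\ge2Nh$. If $\mathbf t$ takes exactly two values $t,t'$, it equals $\chi(|t-t'|/h)$, whatever their multiplicities.

For $r\ge2$, it has an expansion

$$K_h(\mathbf t)=\sum_\nu\sigma_\nu\prod_{i=1}^r\phi_\nu(t_i),\qquad \sigma_\nu=\pm1,\qquad \sum_\nu|\partial^{\mathbf j}\phi_\nu|\le Ch^{-|\mathbf j|}\quad(|\mathbf j|\le N(d+2)),\tag{13}$$

in which each $\phi_\nu$ has support of diameter at most $Ch$.

To prove (13), take $h=1$ and write $K_1=\sum_j\varphi_j(t_1)^2K_1$. The terms are translates of one smooth function with compact support. Expand this function in a real Fourier series on a larger cube, and multiply by a cutoff in each variable. This gives a sum of products $g_1(t_1)\cdots g_r(t_r)$ whose coefficients decay faster than any power of the frequency.

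Since $K_1$ is symmetric, each product may be replaced by its symmetrization, which is

$$\frac1{2^rr!}\sum_{\varsigma\in\{\pm1\}^r}\varsigma_1\cdots\varsigma_r\prod_{i=1}^r\Big\{\sum_{l=1}^r\varsigma_lg_l(t_i)\Big\}.$$

Absorbing the $r$th roots of the absolute coefficients into the factors gives (13).

For $N$-tuples $\mathbf t$, define

$$A^r_{h,H}(\mathbf t)=K_H(\mathbf t)\sum_{S\subset\{1,\dots,N\},\,|S|=r}K_h(\mathbf t_S).$$

**Lemma A.3.** *Let $r\in\{0\}\cup\{2,\dots,N-1\}$, $0<h\le H\le1$ and $\theta\in\mathbb R$. Put $\lambda=\{|\theta|h^{-rs}H^{-(N-r)s}\}^{1/N}$. There are fields $W_0,W_1$ of range $CH$ with*

$$[W_i]_s\le C\lambda,\qquad\|W_i\|_h\le C\lambda H^s.$$

*Their joint cumulants up to order $M$ agree, except that those of order $N$ of $W_1$ exceed those of $W_0$ by $\theta A^r_{h,H}$.*

*Proof.* Let $r\ge2$. Take a pseudo-Gaussian pair $(\zeta,\zeta')$. Under hypothesis 0 change nothing. Under hypothesis 1, change the joint cumulant of $\zeta$ and $N-r$ copies of $\zeta'$ by $\pm\gamma$.

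Use (13) for $K_h$ in $r$ variables. Given $(\zeta,\zeta')$, let the $\xi_\nu$ be independent and pseudo-Gaussian, with $r$th cumulant changed by $c\sigma_\nu\zeta$ for a small constant $c$. Put

$$\Xi=h^s\sum_\nu\xi_\nu\phi_\nu+H^s\zeta'.$$

Let $\mathcal K$ be the cumulant generating function of $(\zeta,\zeta')$. Conditioning on this pair shows that, up to terms of degree greater than $M$ in $z$,

$$\log Ee^{\sum z_i\Xi(t_i)}=Q(z)+\mathcal K\Big(ch^{rs}P(z),\,H^s\sum z_i\Big).$$

Here $Q$ is a quadratic form common to both hypotheses, and

$$P(z)=\frac1{r!}\sum_{i_1,\dots,i_r}K_h(t_{i_1},\dots,t_{i_r})z_{i_1}\cdots z_{i_r}.$$

The two hypotheses thus differ by $\pm c\gamma h^{rs}H^{(N-r)s}P(z)(\sum z_i)^{N-r}/(N-r)!$, which is homogeneous of degree $N$. Up to order $M$, only the cumulants of order $N$ change, and they change by

$$\pm c\gamma h^{rs}H^{(N-r)s}\sum_{|S|=r}K_h(\mathbf t_S).$$

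For $r=0$ the same holds with $\Xi=H^s\zeta'$, if the $N$th cumulant of $\zeta'$ is changed by $\pm c\gamma$.

Now write (13) for $K_H$ in $N$ variables, with signs $\bar\sigma_\nu$ and functions $\bar\phi_\nu$. Set

$$W=\lambda(c\gamma)^{-1/N}\sum_\nu\bar\phi_\nu\Xi_\nu,$$

where the $\Xi_\nu$ are independent versions of $\Xi$, built with the signs $\bar\sigma_\nu\operatorname{sgn}\theta$. Cumulants add over $\nu$, which gives the stated difference. The supports of the $\bar\phi_\nu$ give the range. Finally, $W=W'+W''$ with $\|W'\|_h\le C\lambda h^s$ and $\|W''\|_H\le C\lambda H^s$, which gives both bounds. $\square$

Join two design points when their distance is at most $\varrho$, and call the connected components *clusters*. Suppose that $p$ is drawn from a prior of range $\varrho$. Given the design, the responses in different clusters are then independent.

**Lemma A.4.** *Assume Conditions B and C. Let $A\ge1$ and $eAn\bar g(2\varrho)^d\le1/2$. For a Borel set $\mathcal E$ of $q$-tuples,*

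$$E\sum_{\text{clusters }\mathcal C}A^{|\mathcal C|}I\{\text{some }q\text{ distinct points of }\mathcal C\text{ form a tuple in }\mathcal E\}\le2(eA)^qn^qG^q(\mathcal E).$$

*Proof.* Condition on $T_1,\dots,T_q$. If the clusters containing them have $j$ further points, these points are spanned by a forest rooted at $T_1,\dots,T_q$. There are at most $\binom nj(q+j)^j$ choices of the points and the forest. Each has probability at most $\{\bar g(2\varrho)^d\}^j$. The event therefore has probability at most $e^{q+j}\{n\bar g(2\varrho)^d\}^j$. Multiply by $A^{q+j}$, sum over $j\ge0$, and sum over the ordered choices of the $q$ points. $\square$

*Proof of Theorem 3.1(b).*

If $\alpha\ge1/(2N)$, take $p\equiv1/2$ and compare $\pi=1/2$ with $\pi=1/2+cn^{-1/2}$. Now suppose that $\alpha<1/(2N)$. Choose $M\ge N$ with $2(M+1)\alpha>1$, and put

$$h=(nr_n)^{-2/d},\quad H=c_1n^{-1/d},\quad a=c_0h^s,\quad\epsilon=c_2h^{ms}H^{(N-m)s},\quad\sigma=-(-1/2)^N.$$

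The constants $c_0,c_1,c_2\in(0,1)$ are taken small in that order. The constants $C$ below do not depend on them. From (2),

$$\epsilon=c_2c_1^{(N-m)s}r_n,\qquad n^2h^d\epsilon^2\le c_2^2,\qquad h/H\to0,\qquad H^2\le h.\tag{14}$$

*Step 1. A kernel that is rarely nonzero off the diagonal.* Put $h_i=4^ih$ and $H_i=8^{-i}H$. We construct a kernel $\mathcal T$ on $N$-tuples with two properties.

(P1) $\mathcal T=K_h$ on tuples that take at most two values.

(P2) On all other tuples, $|\mathcal T|\le C\sum_{i\ge0}I_i$. Here $I_i$ indicates that there are three distinct values $t,t',t''$ with $|t-t'|\le Ch_i$ and $|t-t''|\le CH_i$.

For even $N$, take $\mathcal T=A^0_{h,h}=K_h$.

For odd $N$, let $q_0(j)=1$, and let $q_r(j)=\binom jr+\binom{N-j}r$ for $r=2,4,\dots,N-1$. The polynomial $q_r$ has degree exactly $r$ and is invariant under $j\mapsto N-j$. Hence these polynomials span all invariant polynomials of degree at most $N-1$. Because $N$ is odd, $\prod_{i=1}^{N-1}(1-j/i)$ is invariant. So there are constants $\gamma_r$, for even $r\le N-1$, with

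$$\sum_r\gamma_rq_r(0)=1,\qquad\sum_r\gamma_rq_r(j)=0\quad(1\le j\le N-1).\tag{15}$$

Let $J$ be the largest integer with $2h_J\le H_J$, so that $H_J<64h_J$. Define

$$\mathcal T=\sum_{r=0,2,\dots,N-3}\gamma_rA^r_{h,H_J}+\gamma_{N-1}\Big\{A^{N-1}_{h,H}+\sum_{i=0}^{J-1}\big(A^{N-1}_{h_i,H_{i+1}}-A^{N-1}_{h_i,H_i}\big)\Big\}.\tag{16}$$

On a constant tuple, $A^r=\binom Nr=q_r(0)$, so $\mathcal T=1$.

Next consider a tuple with two values $t,t'$, of multiplicities $j$ and $N-j$. Write $\chi_u=\chi(|t-t'|/u)$. The tuple is constant on exactly $q_r(j)$ index sets of size $r$. For $2u\le u'$ we have $\chi_u\chi_{u'}=\chi_u$, and therefore

$$A^r_{u,u'}=q_r(j)\chi_{u'}+\{q_r(0)-q_r(j)\}\chi_u.$$

The $i$th difference in (16) is thus $q_{N-1}(j)(\chi_{H_{i+1}}-\chi_{H_i})$. The sum telescopes, and the expression in braces becomes $A^{N-1}_{h,H_J}$. Now (15) gives $\mathcal T=\chi_h$, which proves (P1).

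If a tuple takes at least three values, then any $N-1$ of its entries take at least two. Hence the terms of (16) with $r=N-1$ and fine scale $h_i$ vanish unless $I_i=1$. The remaining terms vanish unless the diameter is at most $2NH_J\le128Nh_J$, in which case $I_J=1$. This proves (P2).

*Step 2. Realizing the kernel.* Apply Lemma A.3 to each term of $\epsilon\sigma\mathcal T$, independently, and add the resulting fields. For even $N$ there is one term, with $\lambda\le c_2^{1/N}$. For odd $N$,

$$h_i^{N-1}H_{i+1}\ge2^{i-3}h^{N-1}H,$$

and, for $r\le N-3$,

$$h^rH_J^{N-r}\ge h^{N-3}h_J^2H_J\ge h^{N-1}H.$$

The values of $\lambda$ for the $i$th difference are therefore at most $Cc_2^{1/N}2^{-is/N}$. All the values of $\lambda$ sum to at most $Cc_2^{1/N}$.

For small $c_2$ we obtain fields $W_0,W_1$ of range $CH$ with

$$[W_i]_s\le L/2,\qquad\|W_i\|_h\le H^s.$$

Their cumulants up to order $M$ agree, except for the difference $\epsilon\sigma\mathcal T$ at order $N$.

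*Step 3. The two priors.* Let $\mu_j(y)=E(y+aZ)^j$, and consider the numbers

$$\tilde\mu_j(y)=(1+\epsilon)\{\mu_j(y)-\epsilon\sigma I(j=N)\},\qquad1\le j\le N.\tag{17}$$

Apply the moment-to-cumulant formula to both sequences. The $r$th cumulants differ by $\epsilon Q_r(y,a,\epsilon)$, where $Q_r$ is a fixed polynomial.

At $a=0$, the cumulant series of (17) is

$$yz+\epsilon(1-e^{-yz}-\sigma z^N/N!)+O(\epsilon^2)\pmod{z^{N+1}}.$$

Thus $Q_N(y,0,0)=-(-y)^N-\sigma$, which vanishes at $y=1/2$.

Put $D_r=\epsilon Q_r(1/2+W_1,a,\epsilon)$. For large $n$, each of $\|W_1\|_h$, $a$ and $\epsilon$ is at most $H^s$. Hence

$$\|D_r\|_h\le C\epsilon\le Cc_2h^{(N-1)s}\quad(r<N),\qquad\|D_N\|_h\le C\epsilon H^s\le Cc_2h^{Ns}.$$

For odd $N$, the last inequality uses $H^2\le h$. So Lemma A.2 applies, conditionally on $W_1$, when $c_2$ is small. Define

$$\begin{aligned}
\text{hypothesis 0:}&\quad 1-\pi=1/2, & p&=1/2+W_0+Y^0,\\
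\text{hypothesis 1:}&\quad 1-\pi=1/\{2(1+\epsilon)\}, & p&=1/2+W_1+Y^D,
\end{aligned}$$

with $Y^0$ independent of $W_0$. For small $c_0$ and large $n$, both priors are supported in $\Theta$. Both have range $\varrho=CH$. The two values of $\pi$ differ by at least $\epsilon/4$.

Write $f(x;\pi,z)=B_0(x)+(1-\pi)\sum_{j=1}^Nb_j(x)z^j$. Given $W_1(t)=w$ and the rest of $W_1$, the first $N$ moments of $p(t)$ under hypothesis 1 are $\tilde\mu_j(1/2+w)$. The conditional law of one response is therefore

$$\Big(1-\frac{\epsilon\sigma}{N!}\partial_w^N\Big)\bar f(x,w),\qquad\bar f(x,w)=Ef(x;\tfrac12,\tfrac12+w+aZ).\tag{18}$$

*Step 4. Comparison on one cluster.* Fix a cluster $t_1,\dots,t_l$ and a response vector $x$. Let $P_0(x)$ and $P_1(x)$ be its probabilities under the two priors. Put

$$F(w)=E\prod_{j=1}^lf\big(x_j;\tfrac12,\tfrac12+w_j+Y^0(t_j)\big).$$

This polynomial has degree at most $N$ in each variable, and $\|F\|\le C^l$. Write $W_i$ also for the vector of its values on the cluster. Then $P_0(x)=EF(W_0)$. Define the linear functional

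$$\mathcal LF=E\Big[\Big\{\exp\Big(-\frac{\epsilon\sigma}{N!}\sum_j\partial_{w_j}^N\Big)F\Big\}(W_1)\Big].$$

Let $I_*$ indicate that two points of the cluster are within $Ch$, where $Ch$ exceeds both $2h$ and the range in Lemma A.2.

If $I_*=0$, the values $Y^D(t_j)$ are conditionally independent, and $F=\prod_j\bar f(x_j,w_j)$. Then (18) gives $P_1(x)=\mathcal LF$ exactly.

If $I_*=1$, apply Lemma A.2(iii) and (12) conditionally on $W_1$. The change in $\pi$ contributes at most $l\epsilon$, and $|\mathcal LF-EF(W_1)|\le C^l\epsilon$. In both cases,

$$|P_1(x)-\mathcal LF|\le C^l\{\epsilon I_*+H^{(M+1)s}\}.$$

It remains to compare $\mathcal LF$ with $EF(W_0)$. The formal moment generating series of $\mathcal L$ is

$$\exp\Big(-\frac{\epsilon\sigma}{N!}\sum_jz_j^N\Big)Ee^{z^TW_1}.$$

Since $\mathcal T=1$ on constant tuples, the first factor cancels the diagonal cumulant difference. Up to order $M$, the formal cumulants of $\mathcal L$ thus differ from the cumulants of $W_0$ only at nonconstant $N$-tuples. There the difference is $\epsilon\sigma\mathcal T$.

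By (P1) and (P2), moments of degree at most $M$ differ by at most $C\epsilon(I_*+\sum_iI_i)$. The indicators $I_i$ now refer to the whole cluster.

For a monomial $\prod w_j^{k_j}$ with all $k_j\le N$, the value of $\mathcal L$ is

$$E\prod_j\{W_1(t_j)^{k_j}-\epsilon\sigma I(k_j=N)\}.$$

Since $\epsilon\le H^{Ns}$, this is at most $2^lH^{(M+1)s}$ in absolute value when the degree exceeds $M$. The same bound holds for the corresponding moment of $W_0$. Consequently,

$$|P_1(x)-P_0(x)|\le C^l\Big\{\epsilon I_*+\epsilon\sum_iI_i+H^{(M+1)s}\Big\}.$$

There are $(N+1)^l$ response vectors, and $P_0(x)\ge c^l$. Also $(\sum I_i)^2\le C\sum(i+1)^2I_i$. The squared Hellinger distance on the cluster is therefore at most

$$A^l\Big\{\epsilon^2I_*+\epsilon^2\sum_i(i+1)^2I_i+H^{2(M+1)s}\Big\},\tag{19}$$

with $A$ independent of $c_0,c_1,c_2$.

*Step 5. Summation.* Choose $c_1$ so that Lemma A.4 applies with this $A$. Squared Hellinger distance is subadditive over independent clusters, and the design has the same law under both hypotheses.

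Apply Lemma A.4 with $q=2$, $3$ and $1$ to the three terms of (19), and note that $h_iH_i=2^{-i}hH$. The squared Hellinger distance between the two laws of the full sample is at most

$$C\Big\{\epsilon^2n^2h^d+\epsilon^2n^3(hH)^d\sum_{i\ge0}(i+1)^22^{-id}+nH^{2(M+1)s}\Big\}\le Cc_2^2+o(1),$$

by (14) and the choice of $M$.

For small $c_2$, the total variation distance is at most $1/2$. Any estimator then errs by at least $\epsilon/8$, with probability at least $1/4$, under one of the two priors. Since $\epsilon$ is a constant multiple of $r_n$, the result follows. $\square$

*Proof of Theorem 3.1(c).*

With $R=1$, at least $n'/2$ triples are retained, so (11) gives the upper bound. The lower bound $cn^{-1/2}$ follows from constant $p$.

For the other lower bound, repeat Step 3 with

$$W_0=W_1=0,\quad\sigma=0,\quad h=c_1/n,\quad a=c_0h^s,\quad\epsilon=c_2h^{Ns}.$$

The functions $D_r$ are constants of order $\epsilon$, so Lemma A.2 applies. For small $c_1$ its range is less than $1/n$, and the responses are independent under both priors. By (18), the two laws of the sample coincide. The values of $\pi$ differ by at least $cn^{-Ns}$. $\square$

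*Proof of Theorem 3.2.*

We first work conditionally on the design. All bounds are uniform over the design and $\Theta$. Put $\delta_i=(u_i-u_{i-(k+2)b})^\alpha$. Since $\sum_i\delta_i^{1/\alpha}\le(k+2)b$ and $\delta_i\le1$, Jensen's inequality gives

$$\sum_i\delta_i^r\le Cn(b/n)^{\min(r\alpha,1)},\qquad r>0.\tag{20}$$

Let $e_i=|\tilde p_i-p_i|+\sum_{j=1}^{k+1}|\hat p_{ij}(\pi)-p_i|$. By (3), (4) and (10),

$$|E\hat p_{ij}(\pi)-p_i|\le C\delta_i,\qquad Ee_i^2\le C(b^{-1}+\delta_i^2).$$

In particular, $\sum_iEe_i^2=o(n)$. The coefficients of $g_i(\cdot;\pi)$ are within $Ce_i$ of those of $g_{p_i}$, so $|\psi_i(\pi)-S_k(X_i;\pi,p_i)|\le Ce_i$.

Let $\mathcal F_i$ be generated by the design and $X_1,\dots,X_i$. By (8),

$$\mu_i:=E\{\psi_i(\pi)\mid\mathcal F_{i-1}\}=g_i(p_i;\pi).$$

The variables $\psi_i(\pi)-S_k(X_i;\pi,p_i)-\mu_i$ are martingale differences bounded by $Ce_i$. Their sum is $o_p(\sqrt n)$.

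The variable $\mu_i$ is the product of $\prod_{j=1}^{k+1}\{\hat p_{ij}(\pi)-p_i\}$ and a bounded function of $\tilde p_i$. These $k+2$ factors are bounded and independent. Since $k\ge1$,

$$|E\mu_i|\le C\delta_i^{k+1},\qquad E\mu_i^2\le C(b^{-2}+\delta_i^4).$$

By (20) and $(k+1)\alpha>1/2$, we have $\sum_iE\mu_i=o(\sqrt n)$. The sequence $\mu_i$ is $(k+2)b$-dependent, so

$$\operatorname{var}\sum_i\mu_i\le Cb\sum_i(b^{-2}+\delta_i^4)=o(n).$$

The first $(k+2)b$ observations contribute $O(\log n)$ to the sum of scores. Hence

$$\sum_i\psi_i(\pi)=\sum_{i=1}^nS_k(X_i;\pi,p_i)+o_p(\sqrt n).\tag{21}$$

The first two derivatives of $\psi_i$ are bounded on $[\eta,1-\eta]$. Differentiating (8) with respect to $\pi'$ gives

$$E\{\psi_i'(\pi)\mid\mathcal F_{i-1}\}=\partial_\pi g_i(p_i;\pi)+\frac{g_i(p_i;\pi)-g_i(0;\pi)}{\rho}=-\frac1{v_k(\pi,p_i)}+O(e_i).$$

Here we used $k+1\ge2$, so that every term of $\partial_\pi g_i(p_i;\pi)$ keeps a factor $\hat p_{ij}(\pi)-p_i$.

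Now remove the conditioning. The martingale variance bound and the law of large numbers give $n^{-1}\sum_i\psi_i'(\pi)=-1/V_k+o_p(1)$.

Since $\alpha>1/(2N)$, Theorem 3.1(a) gives $\hat\pi-\pi=O_p(n^{-1/2})$. The function $1/v_k$ is Lipschitz and bounded below on $[\eta,1-\eta]^2$, so $\hat V_k=V_k+o_p(1)$. Expanding $\psi_i(\hat\pi)$ about $\pi$ in (9), and using (21), proves the linear representation.

In the original labeling, the scores are independent, identically distributed, bounded and centered. Their variance is $1/V_k\ge c$ by Lemma 2.1. The central limit theorem therefore holds uniformly. $\square$

*Proof of Theorem 3.3.*

Fix smooth, compactly supported functions $\beta_1,\dots,\beta_k$ on $\mathbb R^d$. With $f$ evaluated at $(x;\pi_0,p_0(t))$, put

$$S_\beta(x,t)=\frac1f\Big\{\partial_\pi f+\sum_{r=1}^k\beta_r(t)\frac{\partial_z^rf}{r!}\Big\},\qquad\mathcal I_\beta=ES_\beta^2.$$

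By Lemma 2.1, $\mathcal I_\beta\ge1/V_k$. It tends to $1/V_k$ as the $\beta_r$ approach the continuous functions $\beta_r^*(\pi_0,p_0(\cdot))$ uniformly on $[0,1]^d$.

For each $\tau\in\mathbb R$ we construct a law $Q_{n,\tau}$ with $\pi=\pi_0+\tau n^{-1/2}$. For large $n$ it is a mixture of sample laws from $\Theta_\delta$. We show that, under $Q_{n,0}$,

$$\log\frac{dQ_{n,\tau}}{dQ_{n,0}}=\tau\Delta_n-\frac{\tau^2}2\mathcal I_\beta+o_p(1),\qquad\Delta_n\xrightarrow{D}N(0,\mathcal I_\beta).\tag{22}$$

For $k=1$, the ordinary submodel $p=p_0+\tau n^{-1/2}\beta_1$ has this property.

For $k\ge2$, choose $\kappa$ with $1/d<\kappa<1/(2ks)$. Put $h=n^{-\kappa}$ and $a=h^s/\log n$, so that $nh^d\to0$ and $a^k\sqrt n\to\infty$. Choose $M\ge N$ with $a^{M+1}=o(n^{-1/2})$.

Take $p=p_0+Y^D$, with $D_r=\tau n^{-1/2}\beta_r$ for $r\le k$ and $D_r=0$ otherwise. Lemma A.2 applies for large $n$. It gives $\sup|Y^D|+[Y^D]_s\to0$, so the prior is supported in $\Theta_\delta$. Form the clusters with $\varrho=Ch$. The likelihood ratio factors over them.

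On a cluster of size $l\ge2$, Lemma A.2(iii) and (12) bound the chi-square divergence by $A^l/n$, for a constant $A$ depending on $\tau$. Such a cluster contains two points within $Ch$. By Lemma A.4, the expected sum of these divergences is $O(nh^d)=o(1)$.

Given the design, the product of the likelihood ratios of these clusters has mean one. Its second moment is at most the exponential of that sum. The product therefore tends to one in probability. The expected number of nonisolated points is $O(n^2h^d)=o(n)$.

At an isolated point, the mass function $f_{n,\tau}(x\mid t)$ depends on $Y^D(t)$ only through its first $N$ cumulants. It is a polynomial in $a^2$, $\tau n^{-1/2}$, $p_0(t)$ and the $\beta_r(t)$. For $\tau\ne0$, it follows that

$$f_{n,\tau}/f_{n,0}=1+\tau n^{-1/2}s_{n,\tau},$$

where $s_{n,\tau}$ is conditionally centered under $f_{n,0}$. Moreover, $s_{n,\tau}\to S_\beta$ and $f_{n,0}\to f$ uniformly in $(x,t)$.

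Let $\Delta_n=n^{-1/2}\sum s_{n,1}(X_i,T_i)$, summed over the isolated points. Replacing $s_{n,1}$ by $s_{n,\tau}$ changes it by $o_p(1)$. Expanding the logarithm and applying the Lindeberg theorem, given the design, proves (22).

The local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5) states that (22) implies

$$\sup_{\mathcal S\subset\mathbb R\text{ finite}}\liminf_n\max_{\tau\in\mathcal S}E_{Q_{n,\tau}}\ell\{\sqrt n(\breve\pi-\pi_0)-\tau\}\ge E\,\ell(\mathcal I_\beta^{-1/2}Z).$$

For large $n$, each expectation on the left is an average of risks over $\Theta_\delta$. Letting $\mathcal I_\beta\to1/V_k$ completes the proof. $\square$

*Proof of Corollary 3.4.*

The function $\Lambda_k(z)$ is strictly decreasing in $k$. Hence $v_k$ and $V_k$ are strictly increasing in $k$.

Let $(l_\pi,l_p)^T$ be the score for $(\pi,p(t))$ given $T=t$, and let $\mathcal I(t)$ be its information matrix. Put $(\omega_1,\omega_2)^T=\mathcal I(t)^{-1}(l_\pi,l_p)^T$. The variance given by Cao and Yao is

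$$\operatorname{var}(l_\pi-\mathcal I_{12}\omega_2)/(E\mathcal I_{11})^2.$$

Now $l_\pi-\mathcal I_{12}\omega_2=\mathcal I_{11}\omega_1$. Lemma 2.1, with $k=0$ and $k=1$, gives $\mathcal I_{11}=1/v_0$ and $\operatorname{var}(\omega_1\mid T)=(\mathcal I^{-1})_{11}=v_1$. This proves the formula for $V_{\rm CY}$.

By the Cauchy–Schwarz inequality,

$$\{E(1/v_0)\}^2\le E(v_1/v_0^2)\,E(1/v_1),$$

with equality if and only if $v_0/v_1$ is almost surely constant. With $o=z/(1-z)$,

$$1-\frac{v_0}{v_1}=\frac{N}{\sum_{j=1}^N\binom Njo^{j-1}}\cdot\frac1{1+\pi\Lambda_1(z)}.$$

This is strictly decreasing in $z$. Equality therefore holds exactly when $p(T)$ is almost surely constant. $\square$

## References

- Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
- Bonhomme, S., Jochmans, K., and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
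- Cao, J. and Yao, W. (2012). Semiparametric mixture of binomial regression with a degenerate component. *Statistica Sinica*, 22, 27-46.
- Dobriban, E., Mukherjee, R., Robins, J. M., and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.
- Hall, D. B. (2000). Zero-inflated Poisson and binomial regression with random effects: a case study. *Biometrics*, 56, 1030-1039.
- Huang, M. and Yao, W. (2012). Mixture of regression models with varying mixing proportions: a semiparametric approach. *Journal of the American Statistical Association*, 107, 711-724.
- Link, W. A. (2003). Nonidentifiability of population size from capture-recapture data with heterogeneous detection probabilities. *Biometrics*, 59, 1123-1130.
- MacKenzie, D. I. et al. (2002). Estimating site occupancy rates when detection probabilities are less than one. *Ecology*, 83, 2248-2255.
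- Mackey, L., Syrgkanis, V., and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *Proceedings of the 35th International Conference on Machine Learning*.
- Milne, S. C. (1980). Peano curves and smoothness of functions. *Advances in Mathematics*, 35, 129-157.
- Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 335-421. Institute of Mathematical Statistics.
- Shen, Y., Gao, C., Witten, D., and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *The Annals of Statistics*, 48, 3589-3618.
- Small, C. G. and McLeish, D. L. (1989). Projection as a method for increasing sensitivity and eliminating nuisance parameters. *Biometrika*, 76, 693-703.
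- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
- Wang, L., Brown, L. D., Cai, T. T., and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *The Annals of Statistics*, 36, 646-664.
- Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika*, 83, 1-13.
- Xiang, S., Yao, W., and Yang, G. (2019). An overview of semiparametric extensions of finite mixture models. *Statistical Science*, 34, 391-404.
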